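# Verifying the Marginal Distribution Model from Inexact Choice Data: Optimal Error Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency of exact choice probabilities with the group marginal distribution model can be verified in polynomial time. We extend this characterization to probabilities that are known only approximately, and determine how much accuracy an efficient test must give up. Suppose that assortments contain at most $k$ products and that some model is within $\epsilon$ of the data on every assortment. For any grouping of the products, a linear program finds a model within $(k-1)\epsilon$. With nonidentical marginals, a greedy algorithm improves this to $k\epsilon/2$, up to an arbitrarily small additive term. For every $k\ge3$, improving either factor is NP-hard. The two thresholds are the same for all permutation-invariant norms under a common normalization, including total variation and the largest entrywise error.

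## 1 Introduction

A choice model is useful in practice only if it can be checked against sales data. The marginal distribution model (MDM) of Natarajan et al. (2009) is attractive in this respect. Ruan et al. (2022a) introduced a grouped version, G-MDM, in which the products of a group share one noise distribution. Their main theorem describes the representable choice probabilities by linear inequalities, which gives a polynomial-time test.

That test needs exact probabilities. It depends on how the observed numbers are ordered, so an arbitrarily small error can make it reject a correct model. We ask what can be verified in polynomial time when the data contain errors.

**Key Contributions:**

1. We give feasibility conditions for data specified by intervals (Theorem 1). The main theorem of Ruan et al. (2022a) is the case in which every interval is a point.
2. For sampled choices, these conditions give a finite-sample test and a fitted model that is accurate on all observed assortments at once (Corollary 1).
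3. For arbitrary errors and assortments of size at most $k$, we approximate the best fit within a factor $k-1$ for any grouping, and within $k/2$ for nonidentical marginals (Theorem 2). Pairwise comparisons can therefore be fitted optimally.
4. We prove that both factors are optimal for every $k\geq 3$ unless P = NP (Theorem 3). Groups of size two already raise the threshold from $k/2$ to $k-1$.

## 2 Related Work and Preliminaries

Fudenberg et al. (2015) characterize additive perturbed utility (APU), the case of a single group, by an acyclicity condition. Ruan et al. (2022a) treat arbitrary groupings and formulate the best fit as a mixed integer convex program. Their expanded paper (Ruan et al., 2022b) proves that computing the best MDM fit is NP-hard, through rank aggregation, and gives polynomial algorithms for structured assortment collections. We know of no earlier approximation threshold for these models on arbitrary collections. We measure fit on the worst assortment, as a test with a stated tolerance requires. Our thresholds do not concern the sum of losses over assortments used by Ruan et al.

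Measurement error in revealed preference tests goes back at least to Varian (1985). For random utility, testing and fitting are studied by Kitamura and Stoye (2018), Jagabathula and Rusmevichientong (2019) and Chang et al. (2026). There the exact test is already NP-hard.

Our proofs use several known ideas. Ordering Lagrange multipliers and constructing marginals from them is the method of Ruan et al. (2022a). The greedy algorithm resembles the smallest-last ordering of Matula and Beck (1983). The first hardness proof penalizes sets of mutually inconsistent labels, as in Kasperski and Zieliński (2011). The second uses the long code of Bellare et al. (1998) and decodes it to short lists, in the spirit of Austrin et al. (2017).

### 2.1 Preliminaries

Let $\mathcal N=\{1,\dots,n\}$ be the products. Let $\mathcal S$ be a collection of $m$ distinct assortments with $2\le |S|\le k$; singletons carry no information. Write $\mathcal I=\{(i,S):i\in S\in\mathcal S\}$. The data $\mathbf p$ consist of a rational probability vector $\mathbf p_S$ for each $S$. The products are partitioned into $K$ given groups, and $g(i)$ is the group of product $i$. Vector inequalities are entrywise.

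**Group marginal distribution model.** Product $i$ has deterministic utility $\nu_i$ and noise distribution $F_{g(i)}$.

**Assumption 1.** Each $F_l$ is absolutely continuous, has a finite mean, and is strictly increasing on its support.

The choice vector $\mathbf x_S$ is the unique maximizer over the simplex of
$$\sum_{i\in S}\Big(\nu_ix_i+\int_{1-x_i}^1F_{g(i)}^{-1}(t)\,dt\Big).$$
We work with the nondecreasing *response curves* $H_l(z)=1-F_l(-z)$.

**Lemma 1.** (Ruan et al., 2022a) Every G-MDM has *levels* $s_S\in\mathbb R$ such that the *scores* $z_{i,S}=\nu_i+s_S$ satisfy $x_{i,S}=H_{g(i)}(z_{i,S})$. If $g(i)=g(j)$, then $x_{i,S}<x_{j,T}$ implies $z_{i,S}<z_{j,T}$, and $0<x_{i,S}=x_{j,T}$ implies $z_{i,S}=z_{j,T}$.

Here $s_S=-\lambda_S$ is the negative of the Lagrange multiplier. One may take the smallest solution of $\sum_{i\in S}H_{g(i)}(\nu_i+s)=1$. The next lemma lets us use levels that do not solve this equation.

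**Lemma 2.** Take any reals $\nu_i,s_S$ and any nondecreasing functions $H_l:\mathbb R\to[0,1]$. Put $y_{i,S}=H_{g(i)}(\nu_i+s_S)$.

(a) If the $H_l$ are response curves under Assumption 1, the resulting model satisfies, for each $S$, either $\mathbf x_S\ge\mathbf y_S$ or $\mathbf x_S\le\mathbf y_S$.

(b) In general, for every $\gamma\in(0,1)$, some G-MDM satisfies, for each $S$, either $\mathbf x_S\ge\mathbf y_S-\gamma$ or $\mathbf x_S\le\mathbf y_S+\gamma$.

*Proof.* For (a), the true level of $S$ is either at least $s_S$ or at most $s_S$, and all the curves are nondecreasing.

For (b), let $z_1<\dots<z_q$ be the distinct values of $\nu_i+s_S$ in group $l$. Interpolate linearly through $(z_1-1,0)$, the points $\big(z_a,(1-\gamma)H_l(z_a)+\gamma a/(q+1)\big)$, and $(z_q+1,1)$. This is a valid response curve, and it changes each $y_{i,S}$ by at most $\gamma$. Apply (a). □

**Measuring errors.** Errors on an assortment of size $d$ lie in the space $\{\mathbf e\in\mathbb R^d:\sum_i e_i=0\}$. Let $\boldsymbol\omega^i$ be the vector with entry $1$ in position $i$ and $-1/(d-1)$ elsewhere. A family of norms on these spaces is *admissible* if:

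- each norm is invariant under permutations of the coordinates;
- it is scaled so that $\|\boldsymbol\omega^i\|=1$;
- $\|\mathbf e\|\le\epsilon$ can be decided in polynomial time for rational $\mathbf e$ and $\epsilon$.

Examples are $\|\mathbf e\|_\infty$, the total variation $\frac12\|\mathbf e\|_1$, and $\sqrt{(d-1)/d}\,\|\mathbf e\|_2$.

**Lemma 3.** For an admissible norm and $\mathbf e\in\mathbb R^d$ with zero sum:

(a) $\|\mathbf e\|_\infty\le\|\mathbf e\|$;

(b) if $\mathbf e\ge-t$ or $\mathbf e\le t$, then $\|\mathbf e\|\le(d-1)t$.

*Proof.* Averaging $\mathbf e$ over the permutations that fix $i$ gives $e_i\boldsymbol\omega^i$, which proves (a). For (b), we may assume $\mathbf e\ge-t$ by changing sign. Then $\mathbf e=\frac{d-1}{d}\sum_i(e_i+t)\boldsymbol\omega^i$, and the coefficients are nonnegative with sum $(d-1)t$. □

## 3 Group Marginal Distribution Model with Inexact Data

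### 3.1 Feasibility conditions for intervals of choice probabilities

Suppose that each probability is only known to lie in a rational interval $[\underline p_{i,S},\overline p_{i,S}]\subseteq[0,1]$.

**Theorem 1. (Feasibility conditions for interval data).** Consider the following conditions on $\boldsymbol\nu\in\mathbb R^n$ and $\mathbf s\in\mathbb R^m$, imposed for all $(i,S),(j,T)\in\mathcal I$ with $g(i)=g(j)$:
$$
\begin{aligned}
\nu_i+s_S&<\nu_j+s_T&&\text{if }\ \overline p_{i,S}<\underline p_{j,T},\\
\nu_i+s_S&\le\nu_j+s_T&&\text{if }\ 0<\overline p_{i,S}=\underline p_{j,T}.
\end{aligned}\tag{1}
$$

(a) If some G-MDM has all its probabilities in the intervals, then (1) is feasible.

(b) If (1) is feasible, then some G-MDM satisfies, for each $S$, either $\mathbf x_S\ge\underline{\mathbf p}_S$ or $\mathbf x_S\le\overline{\mathbf p}_S$.

Deciding feasibility and constructing the model in (b) take polynomial time.

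*Proof.* (a) In both cases of (1) we have $x_{i,S}\le x_{j,T}$. Equality can occur only in the second case, and then the common value is positive. Lemma 1 gives (1).

(b) Fix a solution and a group, and let $z_1<\dots<z_q$ be the distinct scores in that group. Taking extrema within the group, define
$$L_a=\max\{\underline p_{i,S}:z_{i,S}\le z_a\},\qquad U_a=\min\{\overline p_{i,S}:z_{i,S}\ge z_a\}.$$
Both sequences are nondecreasing. The first line of (1) gives $L_a\le U_a$. The second line then gives $L_a<U_{a+1}$ unless $U_{a+1}=0$.

Put $t_a=a/(q+1)$ and $y_a=(1-t_a)L_a+t_aU_a$. Then
$$y_{a+1}-y_a=(1-t_{a+1})(L_{a+1}-L_a)+t_a(U_{a+1}-U_a)+(t_{a+1}-t_a)(U_{a+1}-L_a).$$
So the $y_a$ increase strictly, apart from a possible initial run of zeros. Linear interpolation through $(z_1-1,0)$, the points $(z_a,y_a)$, and $(z_q+1,1)$ therefore gives a response curve that satisfies Assumption 1. Its value at $z_{i,S}$ lies in $[\underline p_{i,S},\overline p_{i,S}]$. Do this for each group and apply Lemma 2(a).

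Since (1) is homogeneous, its strict inequalities can be given margin one. It is then a linear program of polynomial size. □

Take $\underline{\mathbf p}=\overline{\mathbf p}=\mathbf p$. Either inequality in (b) forces $\mathbf x_S=\mathbf p_S$, because both vectors sum to one. With $\lambda_S=-s_S$, we recover Theorem 1 of Ruan et al. (2022a), including its treatment of ties and zeros. Section 4.2 shows that, unless P = NP, no efficiently checkable conditions can satisfy (a) and guarantee both inequalities in (b).

### 3.2 Sampled choices

Let $\mathbf p_S$ be the empirical distribution of $N_S$ independent choices from an unknown vector $\mathbf q_S$. Given $\alpha\in(0,1)$, put $t_S=\sqrt{\log(2|\mathcal I|/\alpha)/N_S}$. Apply Theorem 1 to the intervals
$$\{q\in[0,1]:|\sqrt q-\sqrt{p_{i,S}}|\le t_S\},$$
each lengthened by at most $t_S^2$ to make its endpoints rational.

**Corollary 1. (Finite-sample verification).** With probability at least $1-\alpha$, both of the following hold. If $\mathbf q$ is a G-MDM, then (1) is feasible. Whenever (1) is feasible, the constructed model satisfies
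$$\tfrac12\|\mathbf x_S-\mathbf q_S\|_1\le6\sqrt{|S|\log(2|\mathcal I|/\alpha)/N_S}\qquad\text{for all }S\in\mathcal S.$$

*Proof.* The Bernoulli relative entropy of $p$ from $q$ is at least $(\sqrt p-\sqrt q)^2$. By Chernoff's bound, each interval misses $q_{i,S}$ with probability at most $2e^{-N_St_S^2}=\alpha/|\mathcal I|$. Assume that none does. The first claim is then Theorem 1(a).

Total variation equals both $\sum_i(q_{i,S}-x_{i,S})^+$ and $\sum_i(x_{i,S}-q_{i,S})^+$. By Theorem 1(b), it is at most the sum of the interval lengths. Each length is at most $4t_S\sqrt{p_{i,S}}+2t_S^2$, so the sum is at most $4t_S\sqrt{|S|}+2t_S^2|S|$. This proves the bound when $t_S\sqrt{|S|}\le1$. Otherwise the bound is trivial. □

## 4 Limit of G-MDM: The best fit obtainable in polynomial time

We now allow arbitrary errors. Fix an admissible norm. The *loss* of a model is $\max_S\|\mathbf x_S-\mathbf p_S\|$. The *limit* $\Lambda(\mathbf p)$ is the infimum of the loss over all G-MDMs with the given grouping.

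A *$c$-verifier* takes the data and a rational $\epsilon>0$, and makes one of the assertions
$$\Lambda(\mathbf p)\ge\epsilon\qquad\text{or}\qquad\Lambda(\mathbf p)\le c\epsilon.$$
Its assertion must be true. In the second case it also returns, for any requested rational $\gamma>0$, a model of loss at most $c\epsilon+\gamma$. By bisection on $\epsilon$, a polynomial-time $c$-verifier finds a model of loss at most $c\Lambda(\mathbf p)+\gamma$ in polynomial time.

### 4.1 Polynomial-time verifiers

**Theorem 2. (Verification with errors).** For every admissible norm there is

(a) a polynomial-time $(k-1)$-verifier for arbitrary groupings;

(b) a polynomial-time $(k/2)$-verifier for nonidentical marginals, $K=n$.

*Proof.* (a) Apply Theorem 1 to the intervals $[p_{i,S}-\epsilon,p_{i,S}+\epsilon]\cap[0,1]$. If (1) is infeasible, Lemma 3(a) shows that no model has loss at most $\epsilon$. Otherwise the constructed model has loss at most $(k-1)\epsilon$, by Lemma 3(b).

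(b) For $\mathcal R\subseteq\mathcal S$, define
$$a_i(\mathcal R)=\max\big(\{0\}\cup\{p_{i,T}-\epsilon: i\in T\in\mathcal R\}\big).$$
Call $S\in\mathcal R$ *removable* if there is a zero-sum vector $\mathbf e_S$ with
$$\|\mathbf e_S\|\le\epsilon\qquad\text{and}\qquad p_{i,S}+e_{i,S}\ge a_i(\mathcal R)\quad\text{for all }i\in S.\tag{2}$$
Starting from $\mathcal R=\mathcal S$, the algorithm deletes removable assortments one at a time.

*If the algorithm gets stuck.* Suppose some model has loss at most $\epsilon$. In any nonempty $\mathcal R$, let $S$ have the highest level under that model. For $T\in\mathcal R$ and $i\in S\cap T$, we have $x_{i,S}\ge x_{i,T}\ge p_{i,T}-\epsilon$. Hence $\mathbf e_S=\mathbf x_S-\mathbf p_S$ satisfies (2). Getting stuck therefore proves $\Lambda(\mathbf p)\ge\epsilon$.

*If every assortment is deleted.* Number them $S_1,\dots,S_m$ in reverse order of deletion, so that $S_t$ is removable from $\mathcal R_t=\{S_1,\dots,S_t\}$. Set
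$$\theta=\frac{k-2}{2(k-1)},\qquad \nu_i=0,\qquad s_{S_t}=t,\qquad H_i(t)=\min\{1,a_i(\mathcal R_t)+\theta\epsilon\}.$$
Each $H_i$ extends to a nondecreasing function on $\mathbb R$. The values $y_{i,S}=H_i(s_S)$ satisfy
$$\mathbf p_S-(1-\theta)\epsilon\ \le\ \mathbf y_S\ \le\ \mathbf p_S+\mathbf e_S+\theta\epsilon.$$
Take the model of Lemma 2(b). If $\mathbf x_S\ge\mathbf y_S-\gamma$, then Lemma 3(b) gives
$$\|\mathbf x_S-\mathbf p_S\|\le(k-1)\big((1-\theta)\epsilon+\gamma\big).$$
If $\mathbf x_S\le\mathbf y_S+\gamma$, apply Lemma 3(b) to $\mathbf x_S-\mathbf p_S-\mathbf e_S$ to get
$$\|\mathbf x_S-\mathbf p_S\|\le\epsilon+(k-1)(\theta\epsilon+\gamma).$$
Both bounds equal $k\epsilon/2+(k-1)\gamma$, and $\gamma$ is arbitrary.

*Testing removability.* Put $b_i=a_i(\mathcal R)-p_{i,S}$. If $\sum_ib_i>0$, then (2) is impossible. Otherwise find, by sorting, a number $\tau$ such that the entries $e_i^*=\max\{b_i,\tau\}$ sum to zero. We claim that $\mathbf e^*$ has the least norm among zero-sum vectors $\mathbf e\ge\mathbf b$.

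If $\mathbf e\ne\mathbf e^*$, there are $i,j$ with $e_i>e_i^*\ge\tau$ and $e_j<e_j^*=\tau$. Transfer $\min\{e_i-e_i^*,e_j^*-e_j\}$ from coordinate $i$ to coordinate $j$. The result is a convex combination of $\mathbf e$ and the vector with these two coordinates exchanged, so its norm is no larger. It is still at least $\mathbf b$, and it agrees with $\mathbf e^*$ in more coordinates. Repeating this step proves the claim. Thus (2) takes one norm comparison, and the algorithm makes $O(m^2)$ such tests. □

### 4.2 Optimality of the two factors

**Theorem 3. (Exact thresholds).** Fix $k\ge3$ and one of the following settings:

(a) $c=k-1$, with a single group (APU) or with all groups of size two;

(b) $c=k/2$, with $K=n$.

Given $\mathbf p$ and $\epsilon$, it is NP-hard to distinguish between these cases:

- **Yes:** $\Lambda(\mathbf p)\le\epsilon$ for every admissible norm.
- **No:** every model has $|x_{i,S}-p_{i,S}|\ge c\epsilon$ for some $(i,S)\in\mathcal I$.

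In (b) one may take $\epsilon=1/(30k)$.

The proof is in the appendix. In the No case, Lemma 3(a) gives $\Lambda(\mathbf p)\ge c\epsilon$. A $c'$-verifier with $c'<c$, run at a tolerance strictly between $\epsilon$ and $c\epsilon/c'$, would separate the two cases. Hence neither factor in Theorem 2 can be lowered, for any admissible norm, unless P = NP.

Intervals of radius $5\epsilon/4$ also separate the two cases. So deciding whether a model lies inside given intervals is NP-hard already for $k=3$, both for APU and for nonidentical marginals.

## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

P. Austrin, V. Guruswami, and J. Håstad. $(2+\epsilon)$-Sat is NP-hard. *SIAM Journal on Computing*, 46(5), 2017.

M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM Journal on Computing*, 27(3), 1998.

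H. Chang, K. Saito, and M. Zhu. Alternative computational formulations for testing discrete-choice random utility models: half-space and network-flow formulations. arXiv:2611.19177, 2026.

D. Fudenberg, R. Iijima, and T. Strzalecki. Stochastic choice and revealed perturbed utility. *Econometrica*, 83(6), 2015.

S. Jagabathula and P. Rusmevichientong. The limit of rationality in choice modeling: formulation, computation, and implications. *Management Science*, 65(5), 2019.

A. Kasperski and P. Zieliński. On the approximability of robust spanning tree problems. *Theoretical Computer Science*, 412, 2011.

Y. Kitamura and J. Stoye. Nonparametric analysis of random utility models. *Econometrica*, 86(6), 2018.

D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM*, 30(3), 1983.

K. Natarajan, M. Song, and C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 55(3), 2009.

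R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

Y. Ruan, X. Li, K. Murthy, and K. Natarajan. The limit of the marginal distribution model in consumer choice. Preprint, 2022a.

Y. Ruan, X. Li, K. Murthy, and K. Natarajan. A nonparametric approach with marginals for modeling consumer choice. arXiv:2208.06115, revised version, 2022b.

H. R. Varian. Non-parametric analysis of optimizing behavior with measurement error. *Journal of Econometrics*, 30, 1985.

## Appendix: Proof of Theorem 3

A *Label Cover* instance consists of a simple bipartite graph $(V,W,E)$ without isolated vertices, an alphabet $\Sigma=\mathbb Z_L$, and a map $\pi_{vw}:\Sigma\to\Sigma$ for each edge. A labeling $\varphi$ satisfies the edge $vw$ if $\pi_{vw}(\varphi(v))=\varphi(w)$. We use the following theorem (Arora et al., 1998; Raz, 1998). For every $\eta>0$ there is an $L$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than an $\eta$ fraction of the edges.

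A *list solution* assigns to each vertex a set of at most $2k$ labels, with $\pi_{vw}(A_v)\cap A_w\ne\emptyset$ on every edge. Choosing labels at random from these lists satisfies at least a $1/(4k^2)$ fraction of the edges in expectation. Fix $\eta=1/(4k^2)$. In each reduction it then suffices to prove two statements:

- *Completeness:* a satisfying labeling gives the Yes case.
- *Soundness:* a model with all entrywise errors below $c\epsilon$ gives a list solution.

For completeness we construct $\mathbf y$ as in Lemma 2 with
$$\mathbf y_S-\mathbf p_S\in\{\mathbf 0\}\cup\{\pm\epsilon\boldsymbol\omega^i:i\in S\}\quad\text{for every }S.\tag{3}$$
Each $\mathbf y_S$ then sums to one. Lemmas 2(b) and 3(b) give models arbitrarily close to $\mathbf y$, so $\Lambda(\mathbf p)\le\epsilon$ for every admissible norm.

Throughout, $r=k-1\ge2$. Since $k$ and $L$ are constants, both reductions take polynomial time.

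### A.1 Grouped marginals

**Construction.** Call the pairs $(v,a)\in V\times\Sigma$ *candidates*, and number them $j=1,\dots,M$. For $j=(v,a)$, write $j^+=(v,a+1)$. Candidates $(v,a)$ and $(v',a')$ *conflict* if $v\neq v'$ and some common neighbor $w$ has $\pi_{vw}(a)\ne\pi_{v'w}(a')$. Put
$$\epsilon=\frac1{1000kM},\qquad \beta_j=\frac1{2r}-4j\epsilon,\qquad \tau_j=\frac13-2rj\epsilon.$$

The products are $o,o'$ and, for each candidate, $b_j,b_j',h_j,h_j'$. The assortments are as follows. A product whose probability is not stated receives the remainder.

1. $\{o,o'\}$, with probabilities $(0.4,0.6)$.
2. $\{h_j,h'_{j^+}\}$, with probabilities $(0.6,0.4)$.
3. $\{b_j,h_j\}$, where $b_j$ has probability $\tau_j+r\epsilon$, and $\{b_j',h_j'\}$, where $b_j'$ has probability $\tau_j-r\epsilon$.
4. For each set $C$ of $r$ pairwise conflicting candidates, $P_C=\{o\}\cup\{b_j:j\in C\}$ and $Q_C=\{o'\}\cup\{b'_j:j\in C\}$. Here $b_j$ has probability $\beta_j-\epsilon$ and $b_j'$ has probability $\beta_j+\epsilon$.

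In type 4, the probabilities of $o$ and $o'$ are within $0.005$ of $1/2$.

We prove completeness with a single group. We prove soundness assuming only that each product shares a group with its primed twin. This covers both groupings in (a).

**Completeness.** Let $\varphi$ be a satisfying labeling, and call the candidates $(v,\varphi(v))$ *selected*. No two selected candidates conflict. Put $d_j=5L-3$ if $j$ is selected and $d_j=-3$ otherwise. With $Z_j=100L(M+j)$, set
$$\nu(o)=-1,\qquad\nu(o')=1,\qquad\nu(b_j)=-2Z_j+d_j,\qquad\nu(b_j')=-2Z_j-d_j.$$
Determine the remaining utilities by $\nu(h'_{(v,0)})=0$ and
$$\nu(h_j)-\nu(h_j')=2d_j-2,\qquad\nu(h_j)-\nu(h'_{j^+})=2.$$
These equations are consistent because $\sum_a(2d_{(v,a)}-4)=0$. They give utilities of absolute value at most $10L$.

Let $\zeta_j=(\nu(b_j)-\nu(h_j))/2$. Then $(\nu(b_j')-\nu(h_j'))/2=\zeta_j-1$, and both numbers are within $10L$ of $-Z_j$. Prescribe a common function $H$ as follows:

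- $H(z)=1/2+z/10$ on $[-1,0]$.
- $H(\zeta_j-1)=\tau_j-r\epsilon$ and $H(\zeta_j)=\tau_j+r\epsilon$.
- For selected $j$, $H=\beta_j$ on $-2Z_j+[-10L,10L]$.
- For unselected $j$, $H=\beta_j-(1+1/r)\epsilon$ on $-2Z_j+[-3,-1]$, and $H=\beta_j+(1+1/r)\epsilon$ on $-2Z_j+[1,3]$.

The centers $-2Z_M<\dots<-2Z_1<-Z_M<\dots<-Z_1$ are at least $100L$ apart. Consecutive $\beta_j$ differ by $4\epsilon$, and consecutive $\tau_j$ differ by $2r\epsilon$. The values near the centers $-2Z_j$ lie in $(0,1/4)$, and those near the centers $-Z_j$ lie in $(1/4,1/3)$. The prescribed values are therefore nondecreasing. Extend $H$ monotonically to $(-\infty,0]$, and then to $\mathbb R$ by $H(z)=1-H(-z)$.

Give each two-product assortment $\{i,i'\}$ the level $-(\nu_i+\nu_{i'})/2$. Its scores are $\pm(\nu_i-\nu_{i'})/2$, and types 1–3 are reproduced exactly.

For $P_C$, consider levels in $[0,2]$. Throughout this range, $b_j$ has error $\epsilon$ if $j$ is selected and $-\epsilon/r$ otherwise. The value of $o$ runs through $[0.4,0.6]$, so some level makes the total equal to one. At most one member of $C$ is selected. The error vector is $\epsilon\boldsymbol\omega^{b_j}$ if $j\in C$ is selected, and $\epsilon\boldsymbol\omega^o$ if none is. For $Q_C$, levels in $[-2,0]$ give the same errors with opposite signs. This proves (3).

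**Soundness.** Suppose that all errors are below $r\epsilon$, which is less than $0.001$.

Let $s,s'$ be the levels of $\{b_j,h_j\}$ and $\{b_j',h_j'\}$. In these assortments, $b_j$ has probability above $\tau_j$ and $b_j'$ has probability below $\tau_j$. Hence $h_j$ has smaller probability than $h_j'$. Applying Lemma 1 to both pairs of twins gives
$$\nu(b_j)-\nu(b_j')>s'-s>\nu(h_j)-\nu(h_j').\tag{4}$$
Let $s_j$ be the level of $\{h_j,h'_{j^+}\}$. Lemma 1 also gives $\nu(h_{j^+})+s_{j^+}>\nu(h'_{j^+})+s_j$. Sum this over the candidates of a vertex $v$. The levels cancel, and (4) shows that some candidate $j=(v,a_v)$ has $\nu(b_j)>\nu(b_j')$. Choose one such candidate for each $v$.

The probabilities of $o$ show that every $P_C$ has a higher level than $\{o,o'\}$. Those of $o'$ show that every $Q_C$ has a lower level than $\{o,o'\}$. Thus a chosen candidate $j$ satisfies $x_{b_j,P_C}\ge x_{b'_j,Q_{C'}}$ for all $C,C'$ containing $j$. It therefore has at least one of these properties:
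$$x_{b_j,P_C}\ge\beta_j\ \text{ for all }C\ni j;\qquad\qquad x_{b_j',Q_C}\le\beta_j\ \text{ for all }C\ni j.$$

Suppose that $2r-1$ chosen candidates conflict pairwise. Then $r$ of them share a property, and these form a set $C$. In $P_C$ or in $Q_C$, there are $r$ products whose errors have the same sign and magnitude at least $\epsilon$. The remaining product has error of magnitude at least $r\epsilon$, a contradiction.

Hence each set $A_w=\{\pi_{vw}(a_v):vw\in E\}$ has at most $2r-2$ elements. Together with $A_v=\{a_v\}$, these sets form a list solution. □

### A.2 Nonidentical marginals

**Construction.** Put $\epsilon=1/(30k)$ and $\beta=1/(2r)$.

A *node* is a pair $u=(v,A)$ with $v\in V\cup W$ and $A\subseteq\Sigma$. Its sign $\sigma$ is $+1$ if $v\in V$ and $-1$ if $v\in W$. A *child* of $u$ is obtained by deleting one label from $A$. A *link* is a pair $(u,u')$ in which $u'$ is a child of $u$; it has the sign of $u$.

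Each node has two *sites*, $u^\circ$ and $u^\bullet$. We impose the following precedences between sites:

- (P1) $u^\circ\to u^\bullet$ if $\sigma=+1$, and $u^\bullet\to u^\circ$ if $\sigma=-1$.
- (P2) $(w,\Sigma)^\circ\to(v,\Sigma)^\circ$ for all $v\in V$ and $w\in W$.
- (P3) $(v,A)^\circ\to(w,B)^\circ$ if $vw\in E$ and $\pi_{vw}(A)\cap B=\emptyset$.

No pair of sites occurs twice. Create one product $o_q$ for each site $q$, and $r$ products for each link. The assortments are as follows, with the site product receiving the remainder in types 2 and 3.

1. For each precedence $q\to q'$, the pair $\{o_q,o_{q'}\}$, with probabilities $(0.6,0.4)$.
2. For each link $(u,u')$, the product of site $(u')^\circ$ together with the $r$ products of the link. Each link product has probability $\beta+\sigma(1+1/r)\epsilon$.
3. For each node $u$, each choice of $r$ different links leaving $u$, and each choice of one product from each of these links, those $r$ products together with the product of site $u^\bullet$. Each link product has probability $\beta$.

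In types 2 and 3, the site product has probability within $k\epsilon=1/30$ of $1/2$. Since $K=n$, we absorb the utilities into the response curves and take $\boldsymbol\nu=\mathbf 0$.

**Completeness.** Let $\varphi$ be a satisfying labeling. Call a positive node $(v,A)$ *late* if $\varphi(v)\in A$, and a negative node $(w,B)$ *late* if $\varphi(w)\notin B$. All other nodes are *early*.

List the positive nodes by decreasing set size, followed by the negative nodes by increasing set size. Move all late nodes behind all early nodes, keeping the order within each class. Then replace each node by its two sites, in the order required by (P1).

This order respects (P2), because $(w,\Sigma)$ is early and $(v,\Sigma)$ is late. It could violate (P3) only if $(v,A)$ were late and $(w,B)$ early. That would give $\varphi(w)\in\pi_{vw}(A)\cap B$, so (P3) is respected too.

In the initial list, a positive node precedes its children and a negative node follows them. Call a link *reversed* if the move changes the order of its two nodes. This happens exactly when the deleted label is the one given by $\varphi$. So at most one link leaving each node is reversed.

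Assign disjoint closed unit intervals to the sites, in order. Let the function of $o_q$ rise linearly from $0.4$ to $0.6$ on the interval of $q$, and be constant on either side. For a product of the link $(u,u')$, prescribe:

- the value $\beta+\sigma\epsilon$ on the interval of $(u')^\circ$;
- on the interval of $u^\bullet$, the value $\beta+\sigma\epsilon$ if the link is reversed, and $\beta-\sigma\epsilon/r$ otherwise.

In each case these values extend to a nondecreasing function into $[0,1]$.

An assortment of type 1 is reproduced exactly at a level between its two intervals. For types 2 and 3, choose the level in the interval of the site that makes the total equal to one. This is possible because the link products sum to within $r\epsilon<0.1$ of $1/2$. In type 2, all link products have error $-\sigma\epsilon/r$. In type 3 the same holds, except that one of them may have error $\sigma\epsilon$. Each error vector is thus $\sigma\epsilon\boldsymbol\omega^i$ for some $i$, which proves (3).

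**Soundness.** Suppose that all errors are below $k\epsilon/2=1/60$. For each site, the set
$$J_q=\{s:0.45\le H_{o_q}(s)\le0.55\}$$
is a nonempty compact interval. It contains the level of every assortment of type 2 or 3 that uses $o_q$, because $1/30+1/60=0.05$.

If $q\to q'$, the level of $\{o_q,o_{q'}\}$ lies strictly above $J_q$ and strictly below $J_{q'}$. Hence $J_q$ lies strictly below $J_{q'}$. By (P2), we can choose $s^*$ above every $J_{(w,\Sigma)^\circ}$ and below every $J_{(v,\Sigma)^\circ}$.

Call a node $u$ of sign $\sigma$ *active* if $\sigma(s-s^*)>0$ for some $s\in J_{u^\circ}$. All nodes with label set $\Sigma$ are active. We claim that an active node $u$ with at least $r$ labels has an active child.

Suppose not, and take $r$ links leaving $u$. For each link, the level $s'$ of its type 2 assortment satisfies $\sigma(s'-s^*)\le0$. In that assortment, summing over the link products gives $\sum_i\sigma(p_i-\beta)=k\epsilon$. The site product has error below $k\epsilon/2$, so $\sum_i\sigma(x_i-\beta)>k\epsilon/2$. Some product $i$ of the link therefore satisfies
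$$\sigma\big(H_i(s')-\beta\big)>\frac{k\epsilon}{2r}.\tag{5}$$

Choose one such product from each link, and consider the resulting type 3 assortment. Its level $s$ lies in $J_{u^\bullet}$. Since $u$ is active, (P1) gives $\sigma(s-s^*)>0$. By monotonicity, (5) holds with $s$ in place of $s'$ for all $r$ chosen products. The site product then has error of magnitude greater than $k\epsilon/2$. This contradiction proves the claim.

Descending from $\Sigma$, we obtain for every vertex an active node with at most $r-1$ labels. Let $(v,A_v)$ and $(w,A_w)$ be these nodes at the ends of an edge. The interval $J_{(v,A_v)^\circ}$ contains a point above $s^*$, and $J_{(w,A_w)^\circ}$ contains a point below $s^*$. So there is no precedence (P3) between them, which means that $\pi_{vw}(A_v)\cap A_w\ne\emptyset$. These sets form a list solution. □
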